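# Each Quantized Layer Halves the Cost of Overfitting: Interpolation with Deep Low-Bit Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization is often said to regularize neural networks. We prove a sharp form of this statement for wide networks with binary weights and rounded activations, trained until they fit noisy labels exactly. Let the inputs have intrinsic dimension $D$, the noise have variance $\sigma^2$, and the network have $L$ quantized layers. We show that the excess risk for large samples is $(1+o_L(1))\,\sigma^2\,2^{1-L}/D$, whatever the quantizer and its number of bits. With an unrounded ReLU or clipped activation, it exceeds a constant multiple of $\sigma^2$ that does not depend on the depth. We also give a bound that holds for all large sample sizes and depths simultaneously. If every layer has a skip connection from the input, the quantized network is consistent if and only if its depth tends to infinity, at any speed, while the ReLU network is inconsistent for every choice of depths. Beyond logarithmic depth, rounding splits the tangent kernel into an analytic kernel and a ridge term, and the interpolating network attains the rate $\log^{O(1)}(n)/n$ on a class of analytic targets.

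## 1 Introduction

Low-bit networks were introduced to save memory and computation, and their inventors suggested that rounding also regularizes (Courbariaux et al., 2015; Hubara et al., 2016). Zhang, Yin and Wang (2022) examined this claim through the neural tangent kernel (NTK). They showed that stochastic rounding of one weight layer smooths the activation, so that the eigenvalues of the NTK decay exponentially. They asked what happens when the activations are quantized too, and what depth contributes.

The question behind their work is whether quantization lowers the test error. A smaller reproducing kernel Hilbert space (RKHS) does not settle this, because a network trained to convergence still fits every noisy label. In fixed dimension, fitting the noise costs a wide ReLU network a constant excess risk (Haas et al., 2023).

In this paper we compute this cost for deep networks with deterministically rounded activations. Training uses no early stopping, weight decay or injected noise. Our contributions are the following.

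- We prove that each quantized layer asymptotically halves the excess risk, and we find the constant (Theorem 3). A depth of $\log_2(1/\epsilon)+O(1)$, independent of the sample size, gives asymptotic excess risk at most $\epsilon\sigma^2$.
- We bound the risk uniformly in sample size and depth (Theorem 4). With input skip connections, overfitting is benign exactly when the depth diverges, and the rate can be nearly parametric. Polynomial width suffices at logarithmic depth if only the last layer is fitted (Proposition 6).
- We show that rounding is responsible. Without it, no fixed depth brings the excess risk below $c\sigma^2$. For ReLU with input skip connections, no sequence of depths does (Theorem 7).

## 2 Related work

**Quantized neural networks.** Blumenfeld et al. (2019) showed that the correlation map of a quantized activation has infinite slope at 1, and deduced a limit on the trainable depth. Di Lillo et al. (2025) showed that the regularity exponents of such layers multiply, so deep random networks become fractal. We show that the same singularity reduces overfitting. Tangent kernels for surrogate gradients were derived by Eilers et al. (2024), and by Eamaz (2026), who counts threshold crossings in three-layer networks. Our Theorem 1 uses the same counting at any depth, and we claim no novelty for its formula. Ying (2026) studies the stability of two-layer straight-through training. These works do not determine the risk of interpolation.

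**Overfitting in fixed dimension.** Interpolation is inconsistent for Laplace, Sobolev and ReLU tangent kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023), and depth does not change the ReLU RKHS (Bietti and Bach, 2021). Haas et al. restore consistency by adding to the activation an oscillation that depends on the sample size. Radhakrishnan et al. (2022) obtain consistent classifiers at infinite depth, with activations chosen according to the dimension. Xiao et al. (2020) observed that kernels of deep chaotic networks become nearly diagonal.

Treating eigenfunctions as independent Gaussians, Mallinar et al. (2022) predicted excess risk $a\sigma^2$ for eigenvalues $i^{-1-a}$. The rigorous bound of Barzilai and Shamir (2024) grows as a power of the sample size. Theorem 3 confirms the prediction to first order for our kernels, without the Gaussian assumption.

Our proofs borrow bump functions from Rakhlin and Zhai, exchangeability from Mourtada and Rosasco (2022), and the idea of an equivalent kernel from Silverman (1984).

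## 3 Preliminary

### 3.1 Kernel interpolation

The data are $y_i=f^*(x_i)+\xi_i$ for $i=1,\dots,n$, and $x_0$ is a test input. Kernel gradient descent with kernel $\Theta$, started at zero with a small step, converges to
$$\hat f(x_0)=\Theta(x_0,X)\,\Theta(X)^{-1}y=:\sum_{j=1}^n w_{0j}y_j,$$
where $\Theta(X)$ is the Gram matrix. For independent centered noise of variance $\sigma^2$, the excess risk is
$$\mathcal R:=\mathbb E\big(\hat f(x_0)-f^*(x_0)\big)^2=\mathrm{Bias}+\sigma^2V,\qquad V=\mathbb E\sum_j w_{0j}^2,$$
where $\mathrm{Bias}$ is the risk with noiseless labels. Overfitting is *benign* if $\mathcal R\to0$.

### 3.2 Kernels on the sphere

For $x\in\mathbb S^{d-1}$ put $\tilde x=(x,1)/\sqrt2$, and let
$$\rho=\langle\tilde x,\tilde x'\rangle=1-r^2/4,\qquad r=\|x-x'\|.$$
All our kernels are series $\Theta=\sum_kp_k\rho^k$ with $p_k\ge0$. The *variogram* of $\Theta$ is the nondecreasing function $\gamma(r)=\Theta(1)-\Theta(1-r^2/4)$, and $\mathcal H(\Theta)$ is its RKHS.

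We use three standard facts. Increasing the coefficients $p_k$ decreases the RKHS norm. Every $f$ satisfies $f(X)^\top\Theta(X)^{-1}f(X)\le\|f\|^2_{\mathcal H(\Theta)}$. A series with nonnegative coefficients, applied entrywise, preserves positive semidefiniteness (Schur).

## 4 Tangent kernel of a deep quantized network

### 4.1 Notations

We write $Z$ for a standard normal variable and $\varphi$ for its density. In a finite set of distinct points, $r_i$ is the distance from $x_i$ to its nearest neighbor. Constants $c,C>0$ and $\lambda\in(0,1)$ may change between lines. They depend only on $d$, the input law, and the quantities $q,\alpha$ below, and never on $n$ or $L$. Throughout,
$$\beta=2^{1-L}.$$

### 4.2 Problem statement

Fix $\alpha\in(0,1]$ and widths $m_1,\dots,m_L$, with $m_{L+1}=1$. The network is
$$z^1=U^1\tilde x,\qquad z^{l+1}=\sqrt{\frac{\alpha}{m_l}}\,W^{l+1}q(z^l)+\sqrt{1-\alpha}\;U^{l+1}\tilde x,\qquad W^{l+1}=\operatorname{sign}(\theta^{l+1}).$$
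The case $\alpha=1$ is a plain multilayer network. For $\alpha<1$ every layer also sees the input. Only the weights $U^l$ that act on the raw input are real valued.

**Assumption 1.** The activation $q$ is a nonconstant step function with finitely many jumps $J_b>0$ at thresholds $t_b$, scaled so that $\mathbb Eq(Z)^2=1$. At initialization all parameters are independent. The entries of $U^l$ are standard normal and those of $\theta^l$ are uniform on $[-1,1]$.

Examples are the sign function and a clipped ReLU rounded to any number of bits.

As is customary for tangent kernels, we subtract the initial output and predict with $f_t(x)=z^{L+1}(x,t)-z^{L+1}(x,0)$. Training is BinaryConnect on the squared loss, with a surrogate $g$ in place of $q'$. Starting from $e^{L+1}_i=\eta(f_t(x_i)-y_i)$, one step is
$$e_i^l=\sqrt{\frac\alpha{m_l}}\;g(z^l(x_i))\circ (W^{l+1})^\top e_i^{l+1},\qquad \theta^{l+1}\leftarrow\theta^{l+1}-\sqrt{\frac\alpha{m_l}}\sum_ie_i^{l+1}q(z^l(x_i))^\top .$$
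The matrices $U^l$ take ordinary gradient steps with the same signals. Define
$$F(\rho)=\mathbb E\,q(z)q(z'),\qquad B(\rho)=\sum_bJ_b\,\varphi(t_b)\,\mathbb E\,g\big(\rho t_b+\sqrt{1-\rho^2}\,Z\big),$$
where $z,z'$ are standard normal with correlation $\rho$. The Taylor coefficients of $F$ are the squared Hermite coefficients $\hat q_k^2$, and $0<\hat q_1<1$.

**Assumption 2.** The surrogate $g$ is bounded and Lipschitz. The function $B$ is a power series with nonnegative coefficients and $B'(1)<\infty$.

The straight-through estimator $g\equiv1$ gives $B\equiv\hat q_1$. The choice $g\equiv0$ trains only the last layer. By "constant $g$" we mean a constant in $[0,1]$. Another admissible choice is the derivative of a noise-averaged activation, as in the quasi neural network of Zhang et al.: for $0\le a<1$, the surrogate $g(z)=\mathbb Eq'(az+\sqrt{1-a^2}Z)$ gives $B(\rho)=F'(a\rho)$.

**Assumption 3.** The inputs are i.i.d. with a continuous positive density $p$ on a compact $C^1$ submanifold of $\mathbb S^{d-1}$ without boundary, of dimension $D\ge1$. The noise is i.i.d., independent of the inputs and centered, with variance $\sigma^2>0$. The target lies in the Sobolev space $H^{d/2}(\mathbb S^{d-1})$.

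In particular, a ball of radius $r\le2$ centered on the manifold has probability between $cr^D$ and $Cr^D$.

### 4.3 Training dynamics

Set $K_0=\Theta_0=\rho$ and
$$K_l=\alpha F(K_{l-1})+(1-\alpha)\rho,\qquad \Theta_l=K_l+\alpha B(K_{l-1})\,\Theta_{l-1}.\tag{1}$$

**Theorem 1.** *Fix the data, a test input and a number of steps. Let $m_1,\dots,m_L\to\infty$ in this order. Then $f_t$ converges in probability to the solution of*
$$f_{t+1}=f_t-\eta\sum_i\Theta_L(\cdot,x_i)\,(f_t(x_i)-y_i),\qquad f_0=0.$$

The proof is in Section A.1. We write $\mathcal R_{n,L}$ for the risk of the long-time limit, which is the interpolant with kernel $\Theta_L$. From now on $\gamma$ is the variogram of $\Theta_L$ unless stated otherwise.

### 4.4 Rounding creates a diagonal term

The next lemma says that nearly all the variance separating a point from its neighbors is private to that point.

**Lemma 2.** *There is a nondecreasing function $s$ with $cr^\beta\le s(r)\le\gamma(r)$ such that every set $X$ of at least two distinct points satisfies*
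$$\Theta_L(X)\succeq\operatorname{diag}(s(r_i)).\tag{2}$$
*Moreover $\gamma(r)\sim a_Lr^\beta$ as $r\to0$, with $a_L>0$. For a constant $\Lambda\ge e$ independent of $L$, the inequality*
$$\gamma(r')\le(\Lambda r'/r)^b\,s(r),\qquad0<r\le r'\le r_*,\tag{3}$$
*holds in each of the following cases:*

1. *$b=\beta$, and $r_*$ is small enough depending on $L$;*
2. *$g$ is constant, $r_*\in(0,2]$ is arbitrary, and $b=C(\lambda^L+r_*)$.*

The proof is in Section A.3. Each layer takes a square root of the private variance. A constant factor lost in the first layer is therefore raised to the power $\beta$ by the last.

## 5 Generalization of deep quantized networks

### 5.1 The cost of overfitting at a fixed depth

**Theorem 3.** *Under Assumptions 1–3, both $\liminf_{n}\mathcal R_{n,L}$ and $\limsup_{n}\mathcal R_{n,L}$ equal*
$$(1+o(1))\,\frac{2^{1-L}}{D}\,\sigma^2\qquad\text{as }L\to\infty .$$

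The leading term does not depend on the quantizer, the surrogate, the skip strength, the density or the ambient dimension.

**Proof Sketch:** Rescale around $x_0$ so that a unit volume holds $1/\beta$ samples, located at points $u_j$. At this scale the variogram is proportional to $|u|^\beta\approx1+\beta\log|u|$. Up to a common factor and a constant matrix, the Gram matrix has diagonal entries $1$ and off-diagonal entries $-\beta\log|u_i-u_j|$. Interpolation thus acts as ridge regression with a logarithmic kernel. Its weights are close to $\beta\Psi_*(u_j)$, where
$$\widehat\Psi_*(\omega)=\Big(1+\frac{|\mathbb S^{D-1}|\,|\omega|^D}{(2\pi)^D}\Big)^{-1}.\tag{4}$$
Hence $V\approx\beta\int\Psi_*^2=\beta/D$.

The difficulty is that a large sample contains arbitrarily tight clusters, so this description fails in operator norm. We combine Lemma 2 with the symmetry between test and training points to show that the clusters are negligible. Section B.3 gives the full proof. ∎

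### 5.2 Bounds for all sample sizes and depths

Theorem 3 lets $n$ grow before $L$. The next result imposes no relation between them. For $\alpha<1$, let $\mathcal H_\alpha$ be the RKHS of the analytic kernel $F((1-\alpha)\rho)$. It contains all polynomials. Its norm is taken to be infinite outside the space, and when $\alpha=1$.

**Theorem 4.** *Let $g$ be constant, and let $n,L\ge C$.*

*(a) We have*
$$\mathcal R_{n,L}\le C\sigma^2\Big(\lambda^L+n^{-\frac1{D+2}}\log n\Big)+\frac Cn\min\Big\{C^L\|f^*\|_{H^{d/2}}^2,\ \|f^*\|_{\mathcal H_\alpha}^2\Big\}.$$
*In particular, overfitting is benign whenever $L\to\infty$ and $L=o(\log n)$.*

*(b) If $\alpha<1$, then for any sequence of depths, $\mathcal R_{n,L_n}\to0$ if and only if $L_n\to\infty$.*

*(c) If $\alpha<1$, then for every $L\ge C\log n$,*
$$\mathcal R_{n,L}\le \frac{C}{n}\Big(\sigma^2\log^{d-1}n+\|f^*\|^2_{\mathcal H_\alpha}\Big).$$

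Part (c) rests on the following decomposition.

**Proposition 5.** *Let $\alpha<1$ and let $g$ be constant. There are a kernel $\bar\Theta_L=\sum_k\bar p_k\rho^k$ with $0\le\bar p_k\le Ce^{-ck}$ and a number $\nu_L\in[c,C]$ such that*
$$\Theta_L(x,x)=\bar\Theta_L(x,x)+\nu_L,\qquad|\Theta_L(x,x')-\bar\Theta_L(x,x')|\le C\lambda^L\log\frac4{r^2}\quad(x\ne x').$$

The eigenvalues of $\bar\Theta_L$ decay exponentially, as Zhang et al. found for stochastic rounding. Here the network generates the noise itself, since its rounding errors at distinct inputs decorrelate with depth. The errors at a given input repeat in every epoch, and this produces the ridge $\nu_L$.

When only the last layer is fitted, the width can be quantified.

**Proposition 6.** *Let $n,L\ge C$, and let all hidden widths equal $m\ge(2^Ln)^C$. Freeze the hidden layers at initialization. Let $\tilde f$ be the minimum-norm least-squares fit on the features $(\sqrt{\alpha/m}\,q(z^L),\sqrt{1-\alpha}\,\tilde x)$. There is an event $\mathcal E$ of probability at least $1-1/n$, determined by the weights and training inputs, on which $\tilde f$ interpolates, and*
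$$\mathbb E\big[(\tilde f(x_0)-\hat f(x_0))^2\,1_{\mathcal E}\big]\le C(\sigma^2+\|f^*\|_\infty^2)/n^2,$$
*where $\hat f$ is the infinite-width interpolant for $g\equiv0$.*

These three results are proved in Sections B.5–B.7.

### 5.3 Comparison with full precision

Replace $q$ by a continuous activation $\psi$ with $\mathbb E\psi(Z)^2=1$, and use Gaussian weights and true gradients. The standard NTK is then (1), with $F$ defined from $\psi$ and $B=F'$ (Jacot et al., 2018; Feng and Kolter, 2023). Let $\mathcal R^{\rm fp}_{n,L}$ be the risk of its interpolant.

**Theorem 7.** *(a) Let $\psi$ be piecewise linear with finitely many pieces, and not affine. Then $\liminf_n\mathcal R^{\rm fp}_{n,L}\ge c_0\sigma^2$ for every $L\ge1$, where $c_0>0$ depends only on $d$ and the input law.*

*(b) Let $\psi=\sqrt2\,\mathrm{ReLU}$ and $\alpha<1$. Then $\mathcal R^{\rm fp}_{n,L}\ge c\sigma^2$ for all $n\ge2$ and $L\ge1$.*

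Inconsistency of the ReLU kernel at each fixed depth is due to Haas et al. The comparison needs a constant that is uniform in the depth, which we obtain in Section B.4. By Theorems 3 and 7, rounding a clipped ReLU to any number of bits divides the asymptotic excess risk by at least $c\,2^L$ for large $L$.

## 6 Discussion

We have shown that rounding the activations lowers the test error of an interpolating network, by a factor exponential in the depth. This addresses both questions of Zhang et al., although the mechanism is not a loss of capacity. The quantized network fits every label. It stores the noise in rounding errors that nearby test inputs barely share.

The results concern the kernel regime and training to convergence, and they make no comparison with a well-tuned early-stopped network. The constants in Theorem 4 depend on the quantizer. The asymptotic regime of Theorem 3 requires $n^{-\beta/D}$ to be small, so $n$ must be doubly exponential in $L$. We leave two questions open.

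1. How wide must the network be when all layers are trained?
2. Does the halving persist when the hidden layers learn features?

## Appendix A. The kernel of a quantized network

### A.1 Proof of Theorem 1

Fix a finite set $\mathcal X$ of distinct inputs containing the training and test inputs. We prove two claims by induction on $l$, with the number of units in layer $l+1$ fixed and $m_1,\dots,m_l\to\infty$ in order.

(i) The initial vectors $(z_a^{l+1}(x))_{x\in\mathcal X}$ converge in law to independent $\mathcal N(0,K_l(\mathcal X))$ vectors.

(ii) Drive layers $1,\dots,l+1$ by arbitrary signals $e^{l+1}_{ai}(t)$ from a fixed bounded range, and let $\bar e_{ai}$ be their sum over the steps before $t$. Then, in probability and uniformly over the signals,
$$z_a^{l+1}(x,t)-z_a^{l+1}(x,0)+\sum_i\Theta_l(x,x_i)\,\bar e_{ai}\to0.$$

Both claims are exact for $l=0$. The inductive step of (i) is the central limit theorem.

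For (ii), put $m=m_l$. The signals reaching layer $l$ are $O(m^{-1/2})$. The earlier widths go to infinity first, so (ii) holds for layer $l$ with error at most $1/m$, with probability tending to one. By (i), we may compute probabilities of events about the initial values as if the units $j\le m$ were i.i.d. with Gaussian preactivations.

The coordinates of unit $j$ are the numbers $z_j^l(x)$ and $\theta^{l+1}_{aj}$. Each moves by at most $C_1/\sqrt m$, with $C_1$ independent of $m$. Call a coordinate *critical* if it starts within $2C_1/\sqrt m$ of one of its thresholds. Any two coordinates have a bounded joint density, because $0\le K_{l-1}<1$ off the diagonal. So only $O_P(1)$ units have two critical coordinates, and they contribute $O_P(m^{-1/2})$.

In a unit with one critical coordinate, all other rounded values stay fixed. Since $g$ is Lipschitz, the displacement of the critical coordinate is, up to $O(1/m)$,
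$$\delta^\theta_j=-\sqrt{\frac\alpha m}\sum_i\bar e_{ai}\,q(z_j(x_i))\quad\text{or}\quad\delta^z_j=-\sqrt{\frac\alpha m}\sum_{i,a'}\Theta_{l-1}(x,x_i)\,g(z_j(x_i))\,W_{a'j}\,\bar e_{a'i},$$
with initial values on the right. With these displacements, the quantized part of $z_a^{l+1}(x)$ changes by
$$\sqrt{\frac\alpha m}\sum_j\Big\{\big[\operatorname{sign}(\theta_{aj}+\delta_j^\theta)-W_{aj}\big]q(z_j(x))+W_{aj}\big[q(z_j(x)+\delta^z_j)-q(z_j(x))\big]\Big\}.$$

Fix $\bar e$. Each summand is bounded and is nonzero with probability $O(m^{-1/2})$, so the variance tends to zero. The first bracket has conditional mean $\delta_j^\theta$ and contributes $-\alpha\sum_iF(K_{l-1}(x,x_i))\bar e_{ai}$. For the second, write $z_j(x_i)$ as $K_{l-1}(x,x_i)z_j(x)$ plus an independent Gaussian. Near the threshold $t_b$, replacing $z_j(x)$ by $t_b$ changes $\delta_j^z$ by $O(1/m)$. The mean contribution therefore tends to $-\alpha\sum_i(B(K_{l-1})\Theta_{l-1})(x,x_i)\bar e_{ai}$. The update of $U^{l+1}$ adds $-(1-\alpha)\sum_i\rho(x,x_i)\bar e_{ai}$. The three terms give (1).

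For uniformity, take a finite $\epsilon$-net of the values of $\bar e$. Passing to the nearest net point, and dropping the $O(1/m)$ errors, affects only units with a displaced coordinate within $O(\epsilon/\sqrt m)$ of a threshold. By Chebyshev's inequality there are $O(\epsilon\sqrt m)$ such units for every net point, with probability tending to one. They contribute $O(\epsilon)$, which proves (ii).

The theorem follows from (ii) with $l=L$, by induction on $t$. ∎

### A.2 Kernels with a linear variogram

**Lemma 8.** *Suppose the variogram of $\Theta=\sum p_k\rho^k$ satisfies $ar\le\gamma(r)\le\Lambda_0ar$ for $r\le r_0\le2$. Then $H^{d/2}$ embeds continuously in $\mathcal H(\Theta)$, and*
$$\Theta(X)\succeq\kappa a\operatorname{diag}(\min(r_i,r_0)),$$
*where $\kappa>0$ depends only on $d$ and $\Lambda_0$.*

*Proof.* Constants in this proof depend only on $d$ and $\Lambda_0$. Put $\phi(u)=\gamma(2\sqrt u)=\sum p_k(1-(1-u)^k)$, and note that
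$$\tfrac12\min(1,ku)\le1-(1-u)^k\le\min(1,ku).$$
Let $\epsilon=(8\Lambda_0)^{-2}$ and $u\le\epsilon r_0^2/4$. The indices $k<\epsilon/u$ contribute at most $2\epsilon\phi(u/\epsilon)\le a\sqrt u/2$ to $\phi(u)$. The indices $k>1/(\epsilon u)$ contribute at most $2\phi(\epsilon u)\le a\sqrt u/2$. Since $\phi(u)\ge2a\sqrt u$,
$$\sum_{\epsilon/u\le k\le1/(\epsilon u)}p_k\ge a\sqrt u.\tag{5}$$

The eigenvalue of $\rho^k$ on spherical harmonics of degree $j$ is $\mathbb E[\rho^kP_j(2\rho-1)]\ge0$. Here $\rho\sim\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$, and $P_j$ is the Gegenbauer polynomial with $|P_j|\le P_j(1)=1$. Markov's polynomial inequality gives $P_j(2\rho-1)\ge1-2j^2(1-\rho)$. For $k\ge\max(1,2dj^2)$, the eigenvalue is therefore at least $\frac12\mathbb E\rho^k\ge ck^{-(d-1)/2}$.

Apply (5) with $1/u=C(j+1/r_0)^2$. The $j$th eigenvalue of $\Theta$ is then at least $ca(j+1/r_0)^{-d}$. With $\mathcal L=r_0^{-2}-\Delta_{\mathbb S^{d-1}}$, this gives
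$$\|f\|_{\mathcal H(\Theta)}^2\le\frac Ca\|\mathcal L^{d/4}f\|_2^2,$$
and the embedding follows.

Let $\ell_i=\min(r_i,r_0)$. Take smooth bumps $\chi_i$ of radius $\ell_i/3$ with $\chi_i(x_i)=1$. Their supports are disjoint, so $f=\sum b_i\chi_i$ satisfies
$$\|f\|_2^2\le C\sum b_i^2\ell_i^{d-1},\qquad\|\mathcal L^df\|_2^2\le C\sum b_i^2\ell_i^{d-1-4d}.$$
Interpolating between these weighted $L^2$ bounds with exponent $1/4$ (Bergh and Löfström, 1976, Chapter 5) gives $\|\mathcal L^{d/4}f\|_2^2\le C\sum b_i^2/\ell_i$. For any vector $y$, choose $b_i=y_i\ell_i$. Then
$$\Big(\sum y_i^2\ell_i\Big)^2=\Big(\sum y_if(x_i)\Big)^2\le y^\top\Theta(X)y\cdot\frac Ca\sum y_i^2\ell_i.\qquad∎$$

### A.3 Proof of Lemma 2

**One layer.** Put $G(u)=\alpha(1-F(1-u))$ on $[0,1]$. The derivative of a bivariate normal orthant probability with respect to the correlation is the bivariate density $\varphi_\rho$ at the corner. Hence
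$$F'(\rho)=\sum_{b,b'}J_bJ_{b'}\,\varphi_\rho(t_b,t_{b'}).$$
As $\rho\to1$, the diagonal terms are asymptotic to positive multiples of $(1-\rho)^{-1/2}$, and the others vanish. So $G(u)\sim A\sqrt u$ for some $A>0$, and $uG'(u)/G(u)\to\frac12$ as $u\to0$. The function $G$ is also increasing and strictly concave. There are therefore $u_*\in(0,1]$ and $\lambda_0<1$ with
$$G(u)\ge\sqrt{u_*u},\qquad 0\le\frac{d\log G}{d\log u}\le\lambda_0\qquad\text{on }(0,1].\tag{6}$$

The variograms $\gamma_l=1-K_l$ obey $\gamma_l=G(\gamma_{l-1})+(1-\alpha)r^2/4$. Thus $\gamma_1$ is comparable to $r$ on $(0,2]$, and Lemma 8 gives $K_1(X)\succeq\operatorname{diag}(\kappa r_i)$ for a constant $\kappa\in(0,\frac12]$.

**Propagation.** Put $\varsigma_1(r)=\kappa r$ and $\varsigma_{l+1}=G(\varsigma_l)$. Suppose $\Sigma=K_l(X)-\operatorname{diag}(\varsigma_l(r_i))$ is positive semidefinite. With $F$ applied entrywise,
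$$K_{l+1}(X)\succeq\alpha F(K_l(X))=\alpha F(\Sigma)+\operatorname{diag}(\varsigma_{l+1}(r_i))\succeq\operatorname{diag}(\varsigma_{l+1}(r_i)).$$
So (2) holds with $s=\varsigma_L$, and (6) gives $\varsigma_L\ge cr^\beta$.

For constant $g$ we have $\Theta_L=\sum_{l=0}^L\zeta^{L-l}K_l$ with $\zeta=\alpha g\hat q_1<1$. In that case we take the larger function $s=\sum_{l=1}^L\zeta^{L-l}\varsigma_l$. Testing the matrix inequalities on two points with the vector $(1,-1)$ gives $\varsigma_l\le\gamma_l$ and $s\le\gamma$.

**Case 1.** By induction, $\gamma_l\sim a_lr^{2^{1-l}}$ and $\gamma_L\sim G^{\circ(L-1)}(a_1r)$. Assumption 2 gives $\gamma=\gamma_L+O(r^{2\beta})$. Since $G^{\circ(L-1)}(u)$ is asymptotic to a multiple of $u^\beta$, we get $\gamma(r)/\varsigma_L(r)\to(a_1/\kappa)^\beta$. Hence (3) holds for small $r_*$ with any $\Lambda\ge2a_1/\kappa$.

**Case 2.** Let $r\le r'\le2$ and $d_l=\log(\gamma_l(r')/\varsigma_l(r))\ge0$. For a large constant $\Lambda$ we have $d_1\le\log(\Lambda r'/r)$. Since $\gamma_l(r')\ge(1-\alpha)r'^2/4$, the first part of (6) gives $\gamma_{l+1}(r')\le(1+Cr')G(\gamma_l(r'))$. The second part then gives $d_{l+1}\le\lambda_0d_l+Cr'$, so
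$$d_l\le\lambda_0^{l-1}\log(\Lambda r'/r)+Cr'.$$
Also $G(u)\ge\min(u,u_*)$, so $\gamma_l\le\gamma_L/u_*$ for all $l\le L$.

Fix $\lambda\in(\max(\lambda_0,\zeta),1)$ and put $y=\lambda^L\log(\Lambda r'/r)+r'$. We obtain the two bounds
$$\gamma(r')-s(r)\le\zeta^L\gamma_0(r')+\sum_{l\ge1}\zeta^{L-l}\gamma_l(r')\,d_l\le Cy\,\gamma(r'),\qquad\gamma(r')\le Ce^{d_L}s(r).$$
Use the first when $Cy\le\frac12$ and the second otherwise. In both cases $\gamma(r')\le e^{C'y}s(r)$. Since $\Lambda\ge e$, this implies (3). ∎

## Appendix B. The risk of interpolation

### B.1 Leave-one-out identities and the bias

Consider the $n+1$ exchangeable points $x_0,\dots,x_n$. Let $A$ be the inverse of their Gram matrix, and put $s_i=s(r_i)$ and $v_i=1/A_{ii}$. Let $w_{ij}$ be the weight of $x_j$ when the other $n$ points are used to predict at $x_i$.

Then $w_{ij}=-v_iA_{ij}$. The number $v_i$ is the minimum of the Gram quadratic form over vectors with $i$th entry 1, and the minimizer has remaining entries $-w_{ij}$. By (2), and by comparison with prediction from the nearest neighbor,
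$$s_i+\sum_{j\ne i}s_jw_{ij}^2\le v_i\le\min\{2\gamma(r_i),\,\Theta_L(1)\}.\tag{7}$$

Let $\mathbf f=(f^*(x_i))_i$. The noiseless prediction error at $x_i$ is $v_i(A\mathbf f)_i$. Lemma 2 and (7) give $v_i^2\le Cs_i$. This constant is uniform in $L$ for constant $g$, and may depend on $L$ and $g$ otherwise. Since $A\operatorname{diag}(s_i)A\preceq A$, exchangeability gives
$$\mathrm{Bias}\le \frac Cn\,\mathbb E\,\mathbf f^\top A\mathbf f\le\frac Cn\|f^*\|^2_{\mathcal H(\Theta_L)}.\tag{8}$$

We also have $A\preceq\operatorname{diag}(1/s_i)$, and $\mathbb E[1/s_0\mid x_0]\le Cn^{\beta/D}$ for $\beta\le D/2$. So for every $f_1$,
$$\mathrm{Bias}\le\frac Cn\|f_1\|^2_{\mathcal H(\Theta_L)}+Cn^{\beta/D}\|f^*-f_1\|_\infty^2.\tag{9}$$

Coefficientwise, $\Theta_L$ dominates both $(\alpha\hat q_1^2)^{L-1}K_1$ and $\alpha F((1-\alpha)\rho)$. With Lemma 8, this gives
$$\|f\|^2_{\mathcal H(\Theta_L)}\le C\min\big\{C^L\|f\|^2_{H^{d/2}},\ \|f\|^2_{\mathcal H_\alpha}\big\}.\tag{10}$$

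### B.2 The variance

Put $h=n^{-1/D}$ and $\tau=\gamma(h)$. Suppose that (3) holds, that $b$ and $\beta$ are below a small constant, and that $k:=\lceil1/b\rceil\le cnr_*^D$.

Let $R_i$ be the distance from $x_i$ to its $k$th nearest neighbor. Let $\delta_i$ be the least distance between two of the points in the closed ball of radius $R_i$ around $x_i$. Define
$$M_i=\Lambda\max\Big\{1,\frac{2R_i}h,\frac h{\delta_i}\Big\},\qquad\mathcal G=\{2R_i\le r_*\text{ for all }i\},\qquad S=\frac{1_{\mathcal G}}\tau\sum_js_jw_{0j}^2.$$

**Lemma 9.** *On $\mathcal G$ we have $M_i^{-b}\le s_i/\tau\le v_i/\tau\le M_i^{4b}$. Moreover,*
$$\|M_0^{9b}-1\|_{L^2}+\|S\|_{L^2}\le Cb\log\frac1b,\qquad|V-\mathbb ES|\le Cb^2\log^2\frac1b+C\,\Theta_L(1)\,n^2e^{-cnr_*^D}.$$

*Proof.* On $\mathcal G$, inequality (3) and monotonicity give $M_i^{-b}\tau\le s(r)\le\gamma(r)\le M_i^b\tau$ for $\delta_i\le r\le2R_i$. Predicting by the average of the $k$ nearest neighbors $j$ of $x_i$ gives
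$$v_i\le\frac2k\sum_j\gamma(\|x_i-x_j\|)-\frac1{k^2}\sum_{j\ne j'}\gamma(\|x_j-x_{j'}\|)\le\tau\big(2M_i^b-M_i^{-b}+b\big)\le\tau M_i^{4b}.$$
The last step uses $2y-1/y\le y^3$ and $M_i\ge e$. This proves the first claim. By (7), it also gives $S\le M_0^{5b}-1$.

A binomial variable with mean $\mu$ is less than $k$ with probability at most $k/\mu$. Hence $\mathbb P(R_0>th)\le Ckt^{-D}$. For $t\ge1$, the expected number of pairs at distance less than $h/t$ within distance $\sqrt t\,h$ of $x_0$ is at most $Ct^{-D/2}$. So $\mathbb P(M_0>t)\le Ckt^{-D/2}$. Thus $\log M_0$ has an exponential tail beyond $C\log k$, and the two $L^2$ bounds follow.

It remains to remove the factors $s_j/\tau$ from $S$. The quantity $P_{ij}=v_iv_jA_{ij}^2=w_{ij}^2v_j/v_i$ is symmetric in $i$ and $j$. On $\mathcal G$ we have $v_j\le2\Lambda^bs_j\le3s_j$, so (7) gives
$$\sum_{j\ge1}P_{0j}\le3(1-s_0/v_0)\le3(M_0^{5b}-1).$$
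On the same event,
$$w_{0j}^2\Big|1-\frac{s_j}\tau\Big|\le P_{0j}M_0^{4b}M_j^b(M_j^{4b}-1)\le P_{0j}\big[(M_0^{9b}-1)+(M_j^{9b}-1)\big].$$
Exchanging $x_0$ and $x_j$ shows that the last two terms have equal expectations on $\mathcal G$. Summing over $j$ bounds the error on $\mathcal G$ by $6\,\mathbb E(M_0^{9b}-1)^2$.

Off $\mathcal G$, we use $\sum_jw_{0j}^2\le C\,\Theta_L(1)(\min_jr_j)^{-\beta}$, whose $L^2$ norm is at most $C\,\Theta_L(1)\,n$. A Chernoff bound gives $\mathbb P(\mathcal G^c)\le(n+1)e^{-cnr_*^D}$. The Cauchy–Schwarz inequality completes the proof. ∎

### B.3 Proof of Theorem 3

By (8) and (10), the bias vanishes as $n\to\infty$. Apply Lemma 9 with $b=\beta$. It suffices to prove $\mathbb ES=\beta(1/D+o(1))$. In this proof, limits are taken first in $n$ and then as $\beta\to0$.

**Step 1: a profile.** On $\mathbb R^D$ let
$$E_\delta(u)=\frac12\int_\delta^\infty e^{-t|u|^2}\frac{dt}t .$$
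This function has a logarithmic singularity and Gaussian tails. As $\delta\downarrow0$, its Fourier transform increases to $\widehat E_0(\omega)=(2\pi)^D/(|\mathbb S^{D-1}||\omega|^D)$. The function (4) equals $\widehat E_0/(1+\widehat E_0)$. Plancherel's theorem and the substitution $y=1/\widehat E_0$ give
$$\|\Psi_*\|_2^2=\frac1D\int_0^\infty\frac{dy}{(1+y)^2}=\frac1D.$$

For every $\epsilon>0$ there are $\delta>0$ and a continuous, radial, compactly supported $\Psi$ such that
$$\int\Psi=1,\qquad\|\Psi-\Psi_*\|_2^2\le\epsilon,\qquad\|E_\delta-\Psi-E_\delta*\Psi\|_2^2\le\epsilon,\qquad\delta\Big(\int|u||\Psi|\Big)^2\le\epsilon.\tag{11}$$
To see this, take smooth radial cutoffs $\chi_0,\chi_1$ with values in $[0,1]$ and compact support. Let $\chi_0$ equal 1 near zero and vanish for $|\omega|\ge1/R$, and let $\chi_1$ equal 1 for $|\omega|\le R$. Put $\widehat\Psi=\chi_0+(1-\chi_0)\chi_1\widehat\Psi_*$. Then $\Psi$ is a Schwartz function with integral 1, and
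$$\widehat E_0(1-\widehat\Psi)-\widehat\Psi=(1-\chi_1)\widehat E_0-\chi_0 .$$
This function and $\widehat\Psi-\widehat\Psi_*$ tend to zero in $L^2$ as $R\to\infty$. Fix a large $R$. Then choose $\delta$ small, using dominated convergence. Finally, truncate $\Psi$ far from the origin and renormalize.

We now fix $\epsilon,\delta,\Psi$, and let constants depend on them. Radial functions are extended radially to $\mathbb R^d$.

**Step 2: rescaling.** Condition on $x_0$. All bounds below are uniform in $x_0$, so they can be integrated over it. Put
$$\bar h=(\beta np(x_0))^{-1/D},\qquad u_j=(x_j-x_0)/\bar h,\qquad\mu_n=\beta n\operatorname{Law}(u_1).$$
The measures $\mu_n$ converge vaguely to Lebesgue measure on the tangent space. They give mass at most $CR^D$ to every ball of radius $R$.

Write $\Theta_L=\sum p_k\rho^k$. Karamata's Tauberian theorem (Feller, 1971, XIII.5) turns $\gamma(r)\sim a_Lr^\beta$ into
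$$\sum_{k>N}p_k\sim \frac{a_L(4/N)^{\beta/2}}{\Gamma(1-\beta/2)}.$$
Thus $\tau^{-1}\sum_{k>4t/\bar h^2}p_k\to\vartheta t^{-\beta/2}$ for each $t>0$, where
$$\vartheta=\frac{(\beta p(x_0))^{-\beta/D}}{\Gamma(1-\beta/2)}=1+o(1).$$

Split the series as $\Theta^-+\Theta^+$ at $k=4\delta/\bar h^2$. By summation by parts, the variogram of the low part satisfies
$$\gamma^-(\bar h|u|)\le\frac{\bar h^2|u|^2}4\sum_{k\le4\delta/\bar h^2}kp_k=\tau\beta\delta|u|^2\big(\tfrac12+o(1)\big).\tag{12}$$

Write the high part as $\Theta^+(x_i,x_j)=\tau Q_n(u_i-u_j)$. Then $Q_n(u)\le Q_n(0)e^{-\delta|u|^2}$, and as $n\to\infty$,
$$Q_n(u)\to Q(u)=\frac{\vartheta\beta}2\int_\delta^\infty e^{-t|u|^2}t^{-1-\beta/2}\,dt .$$
The convergence is uniform, because these functions are monotone in $|u|$ and the limit is continuous. As $\beta\to0$, we have $Q(0)\to1$ and $Q/\beta\to E_\delta$, with $Q/\beta\le2E_\delta$.

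**Step 3: approximate weights.** For a sum of independent variables $X_j$, the fourth central moment is at most $C\sum\mathbb EX_j^4+C(\sum\mathbb EX_j^2)^2$. Hence $T=\beta\sum_j\Psi(u_j)$ satisfies $\|T-1\|_{L^4}=O(\sqrt\beta)$. The event $\mathcal A=\{|T-1|\le\beta^{1/4}\}$ therefore has probability $1-O(\beta)$. On $\mathcal A$, put
$$w_j^\circ=\frac{\beta\Psi(u_j)}T,\qquad f^\pm=\Theta^\pm(\cdot,x_0)-\sum_jw_j^\circ\,\Theta^\pm(\cdot,x_j).$$

Let $X$ be the training inputs and $w=(w_{0j})_j$. Then $\Theta_L(X)(w-w^\circ)=f^-(X)+f^+(X)$. Let $s_i'\ge s_i$ be defined like $s_i$, but using training points only. Inequality (2) and the triangle inequality in the norm defined by $\Theta_L(X)^{-1}$ give
$$\Big(\sum_js_j(w_{0j}-w_j^\circ)^2\Big)^{1/2}\le\|f^-\|_{\mathcal H(\Theta^-)}+\Big(\sum_i\frac{f^+(x_i)^2}{s_i'}\Big)^{1/2}.\tag{13}$$

Since $\sum_jw_j^\circ=1$, the first term is at most $\sum_j|w_j^\circ|\sqrt{2\gamma^-(\bar h|u_j|)}$. By (11) and (12), its second moment on $\mathcal A$ is at most $\tau\beta(\epsilon+o(1))$.

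For the second term, write $f^+(x_i)=\tau\beta Y_i/T$, where
$$Y_i=\frac{T\,Q_n(u_i)}\beta-Q_n(0)\Psi(u_i)-\sum_{j\ne i}\Psi(u_j)\,Q_n(u_i-u_j).$$
Condition on $u_i=u$. As $n\to\infty$, the last sum has mean $(\Psi*Q/\beta)(u)$. For $a=2,4$, the $a$th absolute moments of its terms add up in the limit to $\beta^{a-1}\big(|\Psi|^a*(Q/\beta)^a\big)(u)$. The limiting conditional $L^4$ norm of $Y_i$ is therefore at most
$$\big|Q/\beta-Q(0)\Psi-\Psi*Q/\beta\big|(u)+C\sqrt\beta\,\big(E_\delta(u)+e^{-c|u|^2}\big).$$
The Gaussian bound on $Q_n$ justifies passing to this limit under $\mu_n$. By (11), the squared integral of the displayed bound is at most $\epsilon+o(1)$.

Given $x_i$, the nearest other training point is within distance $h/t$ with probability at most $Ct^{-D}$. So (3) shows that $\tau/s_i'$ has conditional $L^2$ norm at most $1+o(1)$. By Cauchy–Schwarz, the second term of (13) also has second moment at most $\tau\beta(\epsilon+o(1))$ on $\mathcal A$. We conclude that
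$$\mathbb E\,1_{\mathcal A}\sum_j\frac{s_j}\tau(w_{0j}-w_j^\circ)^2\le\beta(4\epsilon+o(1)).\tag{14}$$

**Step 4: conclusion.** The convergence of $\mu_n$ gives $\mathbb E1_{\mathcal A\cap\mathcal G}\sum_j(w_j^\circ)^2=\beta(\|\Psi\|_2^2+o(1))$.

Inserting the factors $s_j/\tau$ changes this by $o(\beta)$. Indeed, $|w_j^\circ|\le C\beta$, and $w_j^\circ=0$ unless $\|x_j-x_0\|\le C(\beta n)^{-1/D}$. Let $N_0$ count the points within this distance of $x_0$, so that $\|N_0\|_{L^2}\le C/\beta$. By Lemma 9 and the exchange of $x_0$ and $x_j$, the change is at most
$$C\beta^2\,\mathbb E\big[N_0(M_0^{4\beta}-1)\big]\le C\beta^2\log(1/\beta).$$

Finally, $\mathbb E[S1_{\mathcal A^c}]\le\|S\|_{L^2}\,\mathbb P(\mathcal A^c)^{1/2}=o(\beta)$. The triangle inequality, (11) and (14) now give
$$\big|(\mathbb ES/\beta)^{1/2}-D^{-1/2}\big|\le3\sqrt\epsilon+o(1).$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

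### B.4 Proof of Theorem 7

Fix a constant $\epsilon\in(0,1]$ such that, given $x_1$, the other training points are all at distance at least $\epsilon h$ from it with probability at least $\frac12$. We claim that every kernel satisfying (2), with a nondecreasing $s$, obeys
$$\gamma(\epsilon'h)\le s(\epsilon h)/8\quad\Longrightarrow\quad V\ge c\,\epsilon'^D\qquad(0<\epsilon'\le1).\tag{15}$$
With probability at least $c\epsilon'^D/n$, the point $x_1$ is isolated in this way and $\|x_0-x_1\|\le\epsilon'h$. Let $\mathbf e_1$ be the first coordinate vector. On that event, the Pythagorean theorem gives
$$s(\epsilon h)(w_{01}-1)^2\le(w-\mathbf e_1)^\top\Theta(X)(w-\mathbf e_1)\le2\gamma(\epsilon'h).$$
So $w_{01}\ge\frac12$. Since $V=n\,\mathbb Ew_{01}^2$, the claim follows.

(a) Here $F'(\rho)=\mathbb E\psi'(z)\psi'(z')$, and $\psi'$ is a nonconstant step function. The computation in Section A.3, which also allows negative jumps, gives $F'(1)-F'(1-u)\sim A\sqrt u$ with $A>0$. Each $1-K_l$ is asymptotic to a positive multiple of $r^2$. By (1), $\gamma(r)\sim ar$ for some $a>0$.

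Lemma 8 thus applies with $\Lambda_0=2$ and some $r_0$. For large $n$, the hypothesis of (15) holds with $\epsilon'=\kappa\epsilon/16$, where $\kappa\le1$ depends only on $d$.

(b) For ReLU, $F'(\rho)=1-\arccos(\rho)/\pi$ and $(1-\alpha)r^2/4\le1-K_l\le r^2/4$. Hence $cr\le1-F'(K_l)\le Cr$ for every $l$. Unrolling (1) gives
$$\Theta_L=\sum_{l=0}^L\alpha^{L-l}K_l\prod_{j=l}^{L-1}F'(K_j).$$
The term $l=L-1$ gives $\gamma(r)\ge cr$. Summing all terms gives $\gamma(r)\le Cr\sum_j(j+1)\alpha^j$. Both bounds hold for all $r\le2$ and all $L$. Lemma 8 with $r_0=2$ and (15) complete the proof. ∎

### B.5 Proof of Proposition 5

Define $\bar K_l$ by the recursion for $K_l$ in (1), but starting from $\bar K_0=0$. Put $\bar\Theta_L=\sum_l\zeta^{L-l}\bar K_l$. All its coefficients are nonnegative.

On the diagonal, $1-\bar K_l(1)=G^{\circ l}(1)\in[u_*,1]$. This gives the bounds on $\nu_L$.

Off the diagonal, (6) shows that the map $u\mapsto G(u)+(1-\alpha)r^2/4$ contracts logarithmic distances by the factor $\lambda_0$. Hence $|K_l-\bar K_l|\le\lambda_0^l\log(4/r^2)$. Summing over $l$ gives the stated error.

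For the coefficients, let $\rho_0=1+u_*/4$. If $\bar K_l(\rho_0)\le1-u_*/4$, then
$$\bar K_{l+1}(\rho_0)\le\alpha-G(u_*/4)+(1-\alpha)\rho_0\le1-u_*/4 .$$
So $\bar\Theta_L(\rho_0)\le C$, and $\bar p_k\le C\rho_0^{-k}$. ∎

### B.6 Proof of Theorem 4

(a) Use case 2 of Lemma 2 with $r_*=n^{-1/(D+2)}$. Then $k\le1+1/r_*\le cnr_*^D$ for large $n$, and $\Theta_L(1)\le C$. Lemma 9 gives $V\le C(L\lambda^L+r_*\log n)$. Increasing $\lambda$ absorbs the factor $L$. The bias is bounded by (8) and (10).

(b) Suppose $L_n\to\infty$. Then $V\to0$ by the proof of (a). Along the indices with $L_n\le c\log n$, for a small $c$, the bias vanishes by (a). Along the remaining indices $n^{\beta/D}\to1$. There we apply (9) and (10) with a polynomial $f_1$ that is uniformly close to the continuous function $f^*$, and the bias vanishes again.

If $L_n\not\to\infty$, the depth is constant along a subsequence. At that depth $\gamma(r)\sim a_Lr^\beta$ and $s(r)\ge cr^\beta$. So (15) applies with a fixed $\epsilon'$, and the risk does not vanish.

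(c) Truncate $\bar\Theta_L$ at degree $C\log n$. For $L\ge C\log n$, Proposition 5 gives
$$A^{-1}=\nu_LI+P+N,\qquad\operatorname{rank}P\le C\log^{d-1}n,\qquad\|N\|_F\le\frac Cn\log\frac4{r_{\min}},$$
where $r_{\min}=\min_ir_i$. By (2), $\|A\|\le Cr_{\min}^{-\beta}$. We have $\mathbb P(r_{\min}<t)\le Cn^2t^D$ and $\beta\log n\le C$. So $\|A\|$ and $\|N\|_F$ have bounded fourth moments.

The identity $I-\nu_LA=AP+AN$ gives $\|AP\|\le1+\|A\|(\nu_L+\|N\|_F)$. It also gives
$$\mathbb E\|I-\nu_LA\|_F^2\le 2\,\mathbb E\big[\operatorname{rank}(P)\,\|AP\|^2+\|A\|^2\|N\|_F^2\big]\le C\log^{d-1}n.$$
By exchangeability,
$$(n+1)V=\mathbb E\sum_{i\ne j}v_i^2A_{ij}^2\le C\,\mathbb E\|I-\nu_LA\|_F^2 .$$
Together with (8) and (10), this proves (c). ∎

### B.7 Proof of Proposition 6

Put $\delta=n^{-8/D}$, and fix two inputs at distance at least $\delta$. Let $\widehat\Sigma_l$ be the $2\times2$ covariance of a unit of layer $l+1$ at these inputs, given the earlier layers. Let $\epsilon_l$ be its distance in operator norm from the Gram matrix of $K_l$. The smallest eigenvalue of that Gram matrix is $\gamma_l\ge c\delta^{2^{1-l}}$, and $\epsilon_0=0$.

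Suppose $\epsilon_l\le\gamma_l/2$. There are three errors in passing to the next layer.

- The two centered Gaussian laws with these covariances differ by at most $C\epsilon_l/\gamma_l$ in total variation.
- For independent centered vectors $X_j\in\mathbb R^2$ with total covariance $\Sigma$, the error of the normal approximation on convex sets is at most $C\sum_j\mathbb E\|\Sigma^{-1/2}X_j\|^3$ (Bentkus, 2005). After splitting the Gaussian skip term into $m$ independent pieces, this is at most $C\gamma_l^{-3/2}m^{-1/2}$.
- By Hoeffding's inequality, averages over the $m$ units are within $m^{-1/4}$ of their conditional means, except with probability $Ce^{-c\sqrt m}$.

The functions $q(z)q(z')$ and $q(z)^2$ are finite combinations of indicators of rectangles. Hence
$$\epsilon_{l+1}\le C\epsilon_l/\gamma_l+C\delta^{-3}m^{-1/4}.$$
By induction, $\epsilon_l\le C^L\delta^{-7}m^{-1/4}$ for all $l\le L$. A large enough exponent in the assumption on $m$ makes this smaller than any prescribed negative power of $n$. This also maintains the condition $\epsilon_l\le\gamma_l/2$.

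Let $\mathcal E$ be the event that the training inputs are $\delta$-separated and that this bound holds for all their pairs. Then $\mathbb P(\mathcal E)\ge1-1/n$. On $\mathcal E$, both training Gram matrices dominate $c\delta^\beta I$ by (2). So $\tilde f$ interpolates, and both predictors are bounded everywhere by $C\delta^{-\beta/2}\|y\|$.

If the separation and the bound also hold for the pairs containing $x_0$, the resolvent identity gives $|\tilde f(x_0)-\hat f(x_0)|\le n^{-2}\|y\|$. They fail with probability at most $Cn\delta^D$. Since $\beta\le D/2$, this case contributes at most $C(\sigma^2+\|f^*\|_\infty^2)\,n^2\delta^{D/2}$, and $n^2\delta^{D/2}=n^{-2}$. ∎
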